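# INTERPOLATION, EQUIVARIANCE, AND THE EXACT CONVERGENCE RATES OF VARIABLE KNOT METHODS FOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F(M)$ be the set of densities on the line with $\|f^{(m)}\|_p\le M$, and let $s=m-1/p>0$ and $\rho=2s/(s+1)$. A variable knot estimate depends on a sample of size $n$ only through certain order statistics, the knots, whose ranks may be chosen in stages from the knots already seen. It is interpolating if its integral between any two knots equals the empirical mass. We find the exact order of the minimax mean square error at a point, uniformly over the point and over $\mathscr F(M)$, for three classes of such estimates. For interpolating estimates with a fixed number $j$ of stages it is $n^{-\beta_j/(1+\beta_j)}$, where $\beta_j=\min(2s,\rho+\rho^2+\cdots+\rho^j)$. For scale equivariant interpolating estimates it is $n^{-2s/(3s+1)}$, whatever the number of stages. For arbitrary estimates based on $N$ knots it is $n^{-2s/(2s+1)}+N^{-\rho}$. Thus a variable knot estimate can have any two of the properties of interpolation, scale equivariance and optimal rate, but not all three.

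*Key words and phrases.* Density estimates, order statistics, variable knots, minimax rates, equivariance.

## 1. Introduction

Let $m\ge1$ be an integer, let $1\le p\le\infty$, and suppose that $s=m-1/p$ is positive. Let $\mathscr F(M)$ consist of the densities $f$ on the real line for which $f^{(m-1)}$ is locally absolutely continuous and $\|f^{(m)}\|_p\le M$. For an estimate $\hat f$ based on $n$ independent observations, put

$$R_M(\hat f)=\sup_{f\in\mathscr F(M)}\ \sup_x\ E_f(\hat f(x)-f(x))^2 .$$

If $\hat f$ is translation equivariant, this is the maximal mean square error at any one point. Put

$$\phi=\frac{2s}{2s+1},\qquad \rho=\frac{2s}{s+1}.$$

The best possible order of $R_M$ is $M^{2/(s+1)}n^{-\phi}$; see Farrell [3], Wahba [13], and Donoho and Liu [1].

Wahba [13] compared several methods with this benchmark. One was a *variable knot interpolating method*, which interpolates the sample distribution function at every $k$th order statistic and differentiates the result. She proved that her polynomial algorithm [12], which generalizes the histogram of Van Ryzin [11], has the rate $n^{-\phi}$ where $f$ is bounded away from zero. It is the only method in [13] that needs such a bound. We ask whether the restriction comes from the proof, from the algorithm, or from the idea of variable knots, and what can be attained without it.

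Let $t_1<\cdots<t_n$ be the order statistics, and put $t_0=-\infty$, $t_{n+1}=\infty$. A *variable knot estimate with $j$ stages* selects sets of ranks $A_1\subset\cdots\subset A_j\subset\{1,\dots,n\}$. The set $A_1$ is chosen in advance, and $A_{i+1}$ is a function of $\{(a,t_a):a\in A_i\}$. The $t_a$ with $a\in A_j$ are the *knots*, and $\hat f(x)$ is a jointly measurable function of $x$, the knots and their ranks. Independent randomization is allowed throughout. The estimate is *interpolating* if

$$\int_{t_a}^{t_b}\hat f(x)\,dx=\frac{b-a}{n+1}\qquad\text{for all } a<b \text{ in } A_j. \tag{1.1}$$

It is *equivariant* if transforming the sample by $y\mapsto uy+v$, $u>0$, transforms $\hat f$ as a density. Apart from their conventions at the ends of the sample, the methods of [11] and [12] are equivariant and interpolating, with one stage.

The results are as follows. In each, $M^{-2/(s+1)}\inf R_M$ is determined up to constants that do not depend on $n$, $N$ or $M$.

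(i) Over interpolating estimates with a fixed number $j$ of stages, the order is

$$n^{-\beta_j/(1+\beta_j)},\qquad \beta_j=\min(2s,\ \rho+\rho^2+\cdots+\rho^j). \tag{1.2}$$

One stage therefore gives $n^{-2s/(3s+1)}$, which is slower than $n^{-2/3}$ however smooth the class. The least number of stages that gives $n^{-\phi}$ is $2$ if $s\le1$, and $\lceil\log s/\log\rho\rceil$ if $s>1$.

(ii) Over equivariant interpolating estimates with any number of stages, the order is $n^{-2s/(3s+1)}$. It is attained by the polynomial algorithm with a safeguard on the mesh ratio. Without the safeguard, the algorithm has infinite maximal risk when $m\ge4$.

(iii) Over all variable knot estimates with at most $N\le n$ knots and any number of stages, the order is $n^{-\phi}+N^{-\rho}$. It is attained by an equivariant estimate with one stage. The rate $n^{-\phi}$ therefore needs of order $n^{(s+1)/(2s+1)}$ knots, a higher order than $n^{1/2}$.

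Some values of the exponent of $1/n$ in (1.2) are given below.

| $(m,p)$ | one stage | two stages | three stages | $\phi$ |
|---|---|---|---|---|
| $(1,2)$ | $2/5$ | $1/2$ | $1/2$ | $1/2$ |
| $(1,\infty)$ | $1/2$ | $2/3$ | $2/3$ | $2/3$ |
| $(2,\infty)$ | $4/7$ | $28/37$ | $4/5$ | $4/5$ |
| $m\to\infty$ | $2/3$ | $6/7$ | $14/15$ | $1$ |

The spacing used in [13] leaves of order $n^{1/(2s+1)}$ knots. By (iii), no estimate based on those knots converges uniformly faster than $n^{-\phi/(s+1)}$, and this exponent tends to zero as $s$ grows.

Earlier work concerns particular estimates or positive densities. Splines with order statistics as knots are treated in [14]. Hao, Jain, Orlitsky and Ravindrakumar [5] combine polynomial interpolation with a partition chosen from the whole sample, and study $\mathscr L_1$ error. The related nearest neighbor estimate is known to be badly biased where $f$ is small; see Mack and Rosenblatt [7] and Zhao and Lai [15]. Reiss [10] treats the approximate sufficiency of sparse order statistics for regular, positive densities. Patschkowski and Rohde [8] exploit the small variance available in regions of low density, as we do in Section 6. Geometric sums of exponents like (1.2) occur in batched bandit problems [9]. We know of no earlier determination of the rates (i)–(iii).

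Section 2 states the lower bounds, which are proved in the Appendix. Section 3 collects some inequalities. Sections 4, 5 and 6 construct the estimates that attain the bounds.

## 2. Lower bounds for variable knot methods

The letters $c$ and $C$ denote positive constants depending only on $m$ and $p$, and on $j$ when $j$ is fixed. Replacing $f(y)$ by $uf(uy)$ multiplies $\|f^{(m)}\|_p$ by $u^{s+1}$ and squared errors by $u^2$. It is therefore enough to treat $M=1$, except in Theorem 2.3.

**THEOREM 2.1.** *Every variable knot estimate with at most $N$ knots, $1\le N\le n$, and any number of stages satisfies*

$$R_M(\hat f)\ge cM^{2/(s+1)}(n^{-\phi}+N^{-\rho}).$$

**THEOREM 2.2.** *Every interpolating estimate with $j$ stages satisfies*

$$R_M(\hat f)\ge cM^{2/(s+1)}n^{-\beta_j/(1+\beta_j)}.$$

**THEOREM 2.3.** *Every interpolating estimate, with any number of stages, satisfies*

$$\sup_{M>0}M^{-2/(s+1)}R_M(\hat f)\ge cn^{-2s/(3s+1)}.$$

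*If the estimate is equivariant, the quantity under the supremum does not depend on $M$, so the bound holds for each $M$.*

Two effects are in conflict. Mass that contains no knot can be rearranged without being noticed, and a mass $\eta$ can be shaped into a smooth peak of height about $\eta^{s/(s+1)}$. This calls for many knots. On the other hand, each interpolated knot brings sampling error into $\hat f$, in proportion to the height of $f$ there. A further stage helps because it can add knots only where $f$ has been found to be low. To judge what is low, however, the method needs a unit of length, and an equivariant method has none.

## 3. Some inequalities

In Sections 3–6 we take $f\in\mathscr F(1)$. We write $F$ for both the distribution function and the measure. Likewise $F_n$ denotes the measure with mass $1/(n+1)$ at each observation, and its distribution function. The length of an interval $I$ is $|I|$.

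Consecutive knots, together with $t_0$ and $t_{n+1}$, bound *cells* $I=[t_a,t_b)$. Such a cell has $b-a$ *spacings* and *nominal mass* $\nu(I)=(b-a)/(n+1)$. Let $G(y)$ be $1/(n+1)$ times the rank of the last knot not exceeding $y$, or $0$ if there is none. Then $G=F_n$ at the knots, and $0\le F_n-G\le\nu(I)$ on $I$.

**LEMMA 3.1.** *There is $C_0=C_0(m)\ge1$ such that, for every bounded interval $J$ and $0\le d<m$,*

$$\sup_J|f^{(d)}|\le C_0|J|^{-d}\big(F(J)/|J|+|J|^s\big). \tag{3.1}$$

*In particular $f,\dots,f^{(m-1)}$ are bounded by $C$. For any interval $I$, bounded or not, with $F(I)\le2\nu$,*

$$\sup_I f\le C\big(\nu/|I|+\nu^{s/(s+1)}\big). \tag{3.2}$$

PROOF. Taylor's formula and Hölder's inequality give

$$\Big|f(y)-\sum_{d<m}f^{(d)}(z)(y-z)^d/d!\Big|\le|y-z|^s. \tag{3.3}$$

For $z\in J$, the Taylor polynomial thus has $\mathscr L_1(J)$ norm at most $F(J)+|J|^{s+1}$. The equivalence of norms on polynomials of degree less than $m$ gives (3.1). Taking $|J|=1$ bounds the derivatives. Applying (3.1) to subintervals of $I$ of length $\min(|I|,\nu^{1/(s+1)})$ gives (3.2). ∎

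**LEMMA 3.2.** *Let an interval $\Sigma$ of length $\ell$ contain points $z_0<\cdots<z_m$ at least $\ell/K$ apart, and let $P$ be a polynomial of degree at most $m$. Then*

$$\sup_\Sigma|P'|\le C_K\,\ell^{-1}\max_d|P(z_d)-P(z_0)|.$$

*If $|P(z_d)-P(z_0)-F(z_d)+F(z_0)|\le\Delta$ for all $d$, then*

$$\sup_\Sigma|P'-f|\le C_K(\ell^s+\Delta/\ell).$$

PROOF. The first bound follows from Lagrange's formula. For the second, apply the first to $P$ minus the Taylor polynomial of $F$ of degree $m$ at $z_0$, and use (3.3). ∎

For a nonrandom interval $W$, let $D(W)$ be the supremum of $|F_n(J)-F(J)|$ over intervals $J\subset W$.

**LEMMA 3.3.** *If $\pi=F(W)$ and $n\delta\ge3$, then*

$$ED(W)^2\le C\pi/n,\qquad P(D(W)>\delta)\le C\big(\pi/(n\delta^2)\big)^3 .$$

PROOF. Let $Z$ be the number of observations in $W$. Let $\Gamma$ be the Kolmogorov distance between their empirical distribution and $F$ conditioned on $W$. Then

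$$(n+1)D(W)\le2Z\Gamma+|Z-n\pi|+\pi .$$

The inequality of Dvoretzky, Kiefer and Wolfowitz [2] states that $P(Z^{1/2}\Gamma>u\mid Z)\le Ce^{-2u^2}$. Together with the binomial moments it gives the first bound. It also gives $ED(W)^6\le C(\pi/n)^3$ when $n\pi\ge3/8$, which proves the second bound when $\pi\ge\delta/8$.

If $\pi<\delta/8$, then $D(W)>\delta$ requires $Z\ge n\delta$. This has probability at most

$$(e\pi/\delta)^{n\delta}\le(e\pi/\delta)^3(e/8)^{n\delta-3}\le C(\pi/\delta)^3(n\delta)^{-3}.\qquad∎$$

Finally, let $\mathscr G(\mu)$ be the event that

$$\frac12\,\frac{b-a}{n+1}\le F([t_a,t_b))\le2\,\frac{b-a}{n+1}\qquad\text{whenever }\frac{b-a}{n+1}\ge\mu .$$

The middle term is $\mathrm{Beta}(b-a,\,n+1-b+a)$. Binomial tail bounds show that $\mathscr G(\mu)$ fails with probability at most $Cn^2e^{-cn\mu}$.

Suppose that $n\mu$ is at least a positive power of $n$, and that

$$|\hat f(x)|\le C\big(n+1/F(I)\big) \tag{3.4}$$

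for some cell $I$ with at least five spacings. A union bound over the blocks of five consecutive spacings gives $EF(I)^{-4}\le Cn^5$. By the Cauchy–Schwarz inequality, the complement of $\mathscr G(\mu)$ then contributes at most $C/n$ to the mean square error.

## 4. Convergence properties of estimates that smooth the knots

Take as knots every $k$th order statistic, where $k=\lceil(n+1)/(N+1)\rceil$. There are at most $N$ knots, and $|G-F_n|\le2/N$ everywhere. Put

$$\delta=3\max\big(1/N,\ n^{-(s+1)/(2s+1)}\big),\qquad h_*=\delta^{1/(s+1)} .$$

Then $n\delta\ge3$ and $n\delta^2\ge h_*$.

For $h>0$, let $T_h$ be the derivative at $x$ of the polynomial of degree $m$ that interpolates $G$ at $x,x+h,\dots,x+mh$. By Lemma 3.2 there is a constant $C_1$ such that

$$|T_h-f(x)|\le C_1\delta/h\qquad\text{if } h\le h_*\text{ and }D([x,x+mh])\le\delta. \tag{4.1}$$

We choose among the $T_h$ by intersecting intervals. This is the form of Lepski's method [6] due to Goldenshluger and Nemirovski [4]. Put

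$$a_h=\sup_{h'\le h}(T_{h'}-C_1\delta/h'),\qquad b_h=\inf_{h'\le h}(T_{h'}+C_1\delta/h'),$$

$$\hat f(x)=\sup\{a_h:\ a_h\le b_h\}, \tag{4.2}$$

with $\hat f(x)=0$ if the set is empty. The estimate is equivariant, because every $h>0$ is used and $\delta$ is a mass rather than a length.

Let $h_0$ be the supremum of the $h\le h_*$ for which $D([x,x+mh])\le\delta$. For $h<h_0$, (4.1) shows that $[a_h,b_h]$ contains $f(x)$. These intervals are nested, so $[a_h,b_h]$ also contains $\hat f(x)$. Hence

$$|\hat f(x)-f(x)|\le2C_1\delta/h_0 .$$

Since $f$ is bounded, Lemma 3.3 gives $P(h_0<h)\le C(h/h_*)^3$ for $h\le h_*$. Therefore $Eh_0^{-2}\le Ch_*^{-2}$, and the mean square error is at most $C\delta^2/h_*^2=C\delta^\rho$. Equivariance extends the bound to every $M$, and we have proved the following.

**THEOREM 4.1.** *For $1\le N\le n$, the estimate (4.2) is equivariant, has one stage and at most $N$ knots, and satisfies*

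$$R_M(\hat f)\le CM^{2/(s+1)}(n^{-\phi}+N^{-\rho})\qquad\text{for all }M>0 .$$

## 5. Convergence properties of the polynomial algorithm

For $m\ge2$, the algorithm of [12] and [13] estimates $f$ on $[t_{(i+1)k},t_{(i+2)k})$ by the derivative of the polynomial that interpolates $F_n$ at $t_{ik},\dots,t_{(i+m)k}$. Here $1\le i\le\lfloor(n-1)/k\rfloor-m-1$. Some change is needed before it can converge uniformly.

**PROPOSITION 5.1.** *If $m\ge4$ and $\lfloor(n-1)/k\rfloor\ge m+2$, the polynomial algorithm has $R_M=\infty$.*

PROOF. Let $f(y)=\frac12g(y)+\frac12g(y+A)$, where $g\in\mathscr F(M)$ has compact support, and let $A\to\infty$. Condition on the event that exactly $2k$ observations come from the left component. Its probability is positive and does not depend on $A$. Hold fixed the position of each observation within its component.

The polynomial $P$ used in the gap has two nodes near $-A$ and $m-1$ nodes near $0$. Let $b$ be the divided difference of $F_n$ of order $m-2$ at the latter nodes. It is almost surely nonzero.

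Put $q_A(z)=A^{2-m}P(Az)$. At the nodes tending to $0$, its divided differences of orders below $m-2$ tend to zero, and that of order $m-2$ equals $b$. At the nodes tending to $-1$, those of orders $0$ and $1$ tend to zero, since $m\ge4$. By the continuity of Hermite interpolation,

$$q_A(z)\to bz^{m-2}(1+z)^2 .$$

The derivative of the limit does not vanish at $z=-1/4$. Hence $|\hat f(-A/4)|=A^{m-3}|q_A'(-1/4)|\to\infty$, and Fatou's lemma completes the proof. ∎

We now modify the algorithm. Let

$$k=\lceil n^{2s/(3s+1)}\rceil,\qquad \tau=k/(n+1),\qquad K=8mC_0,$$

and take every $k$th order statistic as a knot. For bounded $n$ one may use no knots and $\hat f=0$, so assume that $n$ is large. To each bounded cell $I$ assign, by a rule based only on ranks, a union $\Sigma$ of $m$ consecutive bounded cells that include $I$. Let $I_0$ be the shortest of these cells, and let $P$ be the polynomial of degree $m$ that interpolates $F_n$ at the $m+1$ knots of $\Sigma$. For $x\in I$ put

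$$\hat f(x)=\begin{cases}P'(x),&|\Sigma|\le K|I_0|,\\ \tau/|I|,&|\Sigma|>K|I_0|.\end{cases} \tag{5.1}$$

On the two unbounded cells put $\hat f=0$. This estimate is interpolating and equivariant. By Lemma 3.2, $|\hat f|\le C\tau/|I|$ on $I$, which implies (3.4).

Let $h=\tau^{1/(s+1)}$, and work on $\mathscr G(\tau)$. If $x$ lies in a cell of length at least $ch$, bounded or not, then (3.2) shows that $f(x)$ and $|\hat f(x)|$ are both at most $Ch^s$.

This covers every cell on which the second line of (5.1) is used. Indeed, in that case choose an interval $J$ with $I_0\subset J\subset\Sigma$ and $|J|=K|I_0|$. By (3.1),

$$\frac{\tau}{2|I_0|}\le\sup_Jf\le C_0\Big(\frac{2m\tau}{K|I_0|}+K^s|I_0|^s\Big).$$

The choice of $K$ then gives $|I|\ge|I_0|\ge ch$.

There remains the case $|I|<h$ and $|\Sigma|\le K|I_0|$. Here $|\Sigma|\le Kh$, and $|\Sigma|\ge c\tau$ because $f$ is bounded. Moreover, $\Sigma$ lies in the nonrandom interval $W=\{y:|F(y)-F(x)|\le2m\tau\}$. Lemma 3.2 gives

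$$|\hat f(x)-f(x)|\le C\big(h^s+D(W)/\tau\big).$$

By Lemma 3.3, the mean square error is at most $C(\tau^\rho+1/(n\tau))$. Both terms have order $n^{-2s/(3s+1)}$.

**THEOREM 5.1.** *The estimate (5.1) is equivariant and interpolating, has one stage, and satisfies*

$$R_M(\hat f)\le CM^{2/(s+1)}n^{-2s/(3s+1)}\qquad\text{for all }M>0 .$$

## 6. Convergence properties of interpolation in several stages

Fix $j$, and again assume that $n$ is large. Define

$$g_0=0,\qquad g_{i+1}=\min\Big(1,\ \frac{1+2sg_i}{s+1}\Big).$$

This sequence is nondecreasing, and $2sg_i=\beta_i$ for $i\ge1$. Put

$$\tau=n^{-1/(1+\beta_j)},\qquad h_i=\tau^{g_i},\qquad\mu_i=h_i^{s+1},\qquad h=h_j,\qquad\mu=\mu_j .$$

Then $h\ge\tau$ and $h^{2s}=1/(n\tau)$. It follows that $n\mu\ge h^{-s}$, which is a positive power of $n$.

The inequality $(d+1)g_{i+1}\le1+2dg_i$ holds at $d=0$ and at $d=s$, and it is linear in $d$. Therefore

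$$\tau h_i^{2d}\le h_{i+1}^{d+1}\qquad\text{for }0\le d\le s. \tag{6.1}$$

This range includes $d=0,1,\dots,m-1$.

**The knots.** Begin with the whole line as a single cell. At each stage, compute for every current cell $I$

$$Y(I)=\frac{\nu(I)}{|I|}+\nu(I)^{s/(s+1)},\qquad\theta(I)=\max\big(\tau Y(I)^2,\ \mu\big),\qquad q=\lceil(n+1)\theta(I)\rceil .$$

If $I$ has at least $2q$ spacings, divide it into cells having between $q$ and $2q-1$ spacings each. Otherwise leave it as it is. Every resulting cell $I'\subset I$ has $\nu(I')\le4\theta(I)$. If $I$ was divided, then also $\nu(I')\ge\theta(I)$.

The first stage has $\theta=\tau$ and does divide the line. All cells have nominal mass at least $\mu$. On $\mathscr G(\mu)$, (3.2) shows that $\sup_If\le CY(I)$.

The next lemma says that the long cells become light. The difficulty is that a short cell may contain a zero of $f$, near which its subcells are much longer than average.

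**LEMMA 6.1.** *There are constants $K_0,\dots,K_j\ge1$, depending only on $m$, $p$ and $j$, such that on $\mathscr G(\mu)$ every cell $I$ present after stage $i$ satisfies*

$$|I|\le K_ih_i\qquad\text{or}\qquad\nu(I)\le K_i\mu_i. \tag{6.2}$$

*Every final cell also satisfies*

$$|I|\ge c\tau\big(\sup\nolimits_If+h^s\big). \tag{6.3}$$

PROOF. For $i=0$ take $K_0=1$. Assume (6.2) at stage $i<j$, and let $I'$ be a cell obtained from $I$ at the next stage. Constants may now depend on $K_i$. Put $\ell=K_ih_i$.

Suppose first that $|I|>\ell$. Then $\nu(I)\le K_i\mu_i$, so $Y(I)\le Ch_i^s$. By (6.1) with $d=s$, we get $\nu(I')\le C\mu_{i+1}$.

Suppose next that $|I|\le\ell$ and $|I'|>Kh_{i+1}$, where $K\ge1$ is to be chosen. Take an interval $J\subset I'$ of length $Kh_{i+1}$, and a point $z\in J$. For $d<m$, the number $|f^{(d)}(z)|$ is bounded both by $C$ and by the right side of (3.1). Multiplying the two bounds gives

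$$|f^{(d)}(z)|^2\le C\,(Kh_{i+1})^{-d-1}\big(2\nu(I')+K^{s+1}\mu_{i+1}\big).$$

Expand $f$ about $z$ by (3.3), and apply (6.1) to each term. This yields

$$\tau\big(\sup\nolimits_If\big)^2\le C\tau\sum_{d<m}|f^{(d)}(z)|^2\ell^{2d}+C\tau\ell^{2s}\le\frac CK\,\nu(I')+CK^s\mu_{i+1},$$

where $C$ does not depend on $K$. The weighted arithmetic–geometric mean inequality gives $\nu(I)^{s/(s+1)}\le\nu(I)/|I|+|I|^s$. Hence $Y(I)\le4\sup_If+\ell^s$, and

$$\nu(I')\le4\tau Y(I)^2+4\mu\le\frac{C_2}K\,\nu(I')+C_2K^s\mu_{i+1},$$

with $C_2\ge1$ independent of $K$. Taking $K=2C_2$ gives $\nu(I')\le C\mu_{i+1}$. Thus (6.2) holds at stage $i+1$ for a suitable $K_{i+1}$.

For (6.3), note that a final cell $I$ was created by dividing some $I^*\supset I$. Hence $\nu(I)\ge\max(\tau Y(I^*)^2,\mu)$. Also $\mu\ge\tau h^{2s}$, by (6.1). With $H=\sup_If+h^s$, we obtain

$$c\tau H^2\le\nu(I)\le2F(I)\le2|I|H.\qquad∎$$

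**The estimate.** Put $\ell=K_jh$, and call a final cell *long* if its length exceeds $\ell$. On a long cell let $\hat f=\nu(I)/|I|$, which is zero if the cell is unbounded.

For a cell $I=[t_a,t_b)$ that is not long, choose nodes

$$z_d\in[t_a+3d\ell,\ t_a+(3d+1)\ell],\qquad d=0,\dots,m .$$

Let $z_d$ be the first knot in its window if there is one, and the left end of the window otherwise. Let $P$ be the polynomial of degree $m$ that interpolates $G$ at these nodes, and put

$$\hat f(x)=P'(x)+\frac1{|I|}\Big(\nu(I)-\int_IP'\Big),\qquad x\in I. \tag{6.4}$$

Then (1.1) holds. Since $0\le G\le1$, Lemma 3.2 gives (3.4). It remains to bound the error on $\mathscr G(\mu)$.

If $x$ lies in a long cell, (6.2) and (3.2) show that $f(x)$ and $\hat f(x)$ are both at most $Ch^s$.

Suppose that the cell $I$ containing $x$ is not long. A node that is not a knot lies in a long cell. Hence $|G(z_d)-F_n(z_d)|\le K_j\mu$ for every $d$. Write $W_l=[x-l,x+l]$. Since $\mu/h=h^s$, Lemma 3.2 gives

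$$|\hat f(x)-f(x)|\le Ch^s+\frac Ch\,D\big(W_{(3m+2)\ell}\big)+\frac{|F_n(I)-F(I)|}{|I|}. \tag{6.5}$$

By Lemma 3.3, the second term has mean square at most $C/(nh)\le C/(n\tau)$.

For the third term, (6.3) gives $|I|\ge l_0=c\tau(f(x)+h^s)$. For $l\le2\ell$ we have

$$F(W_l)\le Cl\,\big(f(x)+h^s+l\big).$$

This follows from (3.3) when $m=1$, and from the boundedness of $f'$ when $m\ge2$. Now sum over the values $l=2^rl_0\le2\ell$, $r\ge0$, of which there are at most $C\log n$. On the event considered, the third term of (6.5) has mean square at most

$$4\sum_l\frac{ED(W_l)^2}{l^2}\le\frac Cn\sum_l\Big(\frac{f(x)+h^s}l+1\Big)\le\frac C{n\tau}+\frac{C\log n}n .$$

Every contribution is at most $Cn^{-\beta_j/(1+\beta_j)}$. The number of knots is at most $1/\mu$. Rescaling the line to pass from $M=1$ to general $M$, we have the following.

**THEOREM 6.1.** *For each $j\ge1$ and $M>0$ there is a translation equivariant interpolating estimate with $j$ stages, depending on $m$, $p$, $M$ and $n$, such that*

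$$R_M(\hat f)\le CM^{2/(s+1)}n^{-\beta_j/(1+\beta_j)} .$$

*It uses at most $n^{\beta_j/(\rho(1+\beta_j))}$ knots. By Theorem 2.1, no variable knot estimate attains this rate with a smaller order of knots.*

The count of stages in (i) follows from (1.2). We always have $\rho<2s$, and $\rho+\rho^2\ge2s$ exactly when $s\le1$. For $s>1$,

$$\rho+\cdots+\rho^j=2s\,\frac{\rho^j-1}{s-1},$$

which is at least $2s$ exactly when $\rho^j\ge s$.

## 7. Concluding remarks

The lower bound on $f$ in [13] cannot be removed by a better interpolation formula or a better choice of ranks. To reach $n^{-\phi}$ uniformly, one must give up exact interpolation, as in Section 4, or give up equivariance and refine the knots, as in Section 6.

Theorem 2.2 is proved with infinitely differentiable densities supported in an interval that does not depend on $n$, so it is not an effect of heavy tails. Theorems 2.1 and 2.3 use supports that grow with $n$ once $M$ is normalized to one.

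The lower bounds concern estimates that see the sample only through their knots. They do not cover a method that inspects the whole sample before choosing where to interpolate. We have not determined the best constants, or the corresponding rates for integrated error.

## APPENDIX

**Preliminaries.** Generate the sample from each density by applying its quantile function to the same uniform order statistics $U_1<\cdots<U_n$. Use the same auxiliary randomization for all densities. Say that the knot of rank $a$ *hits* $J\subset(0,1)$ if $U_a\in J$.

Suppose that the quantile functions of $f$ and $g$ agree outside $J$. Induction on the stages gives the following fact.

(*) If under $f$ no knot of the first $i$ stages hits $J$, then these knots are the same under $g$, and so are the ranks chosen at stage $i+1$.

If the two estimates coincide with probability at least $1/2$, then

$$\max\big\{E_f(\hat f(x)-f(x))^2,\ E_g(\hat f(x)-g(x))^2\big\}\ge(f(x)-g(x))^2/8. \tag{A.1}$$

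Fix a $C^\infty$ density $\psi$ supported in $[0,1]$, symmetric about $1/2$, and equal to $1$ on $[1/3,2/3]$. A *lump* of mass $\alpha$ on $[u,u+w]$ is the function $(\alpha/w)\psi((y-u)/w)$. Its $m$th derivative has $\mathscr L_p$ norm $\alpha w^{-(s+1)}\|\psi^{(m)}\|_p$. Choose $L\ge6$ so that

$$(2j+2)L^{-(s+1)}\|\psi^{(m)}\|_p\le1,$$

taking $j=1$ when no number of stages is fixed. Fix also a $C^\infty$ function $\chi$ supported in $[-1/2,1/2]$, with $|\chi|\le1$, $\chi(0)=1$ and $\int\chi=0$.

Every estimate satisfies

$$R_1(\hat f)\ge cn^{-\phi}. \tag{A.2}$$

This is the usual two point bound. Compare the lump of mass one on $[0,L]$ with the same lump plus $\kappa h^s\chi((y-L/2)/h)$, where $h=n^{-1/(2s+1)}$. For a small constant $\kappa$, both belong to $\mathscr F(1)$. Their chi-square distance is at most $L\kappa^2/n$, so the two samples can be coupled to agree with probability at least $1/2$. Then (A.1) gives (A.2).

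PROOF OF THEOREM 2.1. Let $f$ consist of $2N$ lumps of mass $1/(2N)$ on disjoint intervals of length $2L$. At most $N$ of the corresponding quantile intervals are hit. Some one of them is therefore hit with probability at most $1/2$.

Obtain $g$ by replacing that lump with one of the same mass and center, but of width $L(2N)^{-1/(s+1)}$. Both densities belong to $\mathscr F(1)$, and at the center they differ by at least $cN^{-s/(s+1)}$. Now apply (*), (A.1) and (A.2). ∎

The other two proofs rest on a bound for the number of knots that an interpolating estimate can afford.

**LEMMA A.1.** *Let $f$ equal a constant $y>0$ on a compact interval $S$. Let $\hat f$ be interpolating, with any number of stages, and let $N_S$ be the number of its knots in $S$. Then*

$$EN_S\le1+2\log_2(n+1)+\frac{5(n+1)}y\int_SE(\hat f(x)-f(x))^2\,dx .$$

PROOF. Condition on the randomization and on all observations outside $S$. The ranks of the observations in $S$ are then known. Reveal the knots one at a time, in an order consistent with the stages.

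The knots revealed so far cut $S$ into pieces. Say that a piece has *size* $k$ if it contains $k-1$ unrevealed observations. Given the past, these observations are independent and uniform on the piece. A piece is *inner* if both its ends are knots.

For a piece of size $k$ and $F$-mass $\Delta$, put $u=(n+1)\Delta$ and

$$v=k\log(k/u)-k+u,\qquad\text{so that}\quad0\le v\le(k-u)^2/u .$$

Let $V$ be the sum of $v$ over the inner pieces. For an inner piece $I$, (1.1) and the Cauchy–Schwarz inequality give

$$\int_I(\hat f-f)^2\ge\frac y\Delta\Big(\frac k{n+1}-\Delta\Big)^2\ge\frac{yv}{n+1}.$$

Consequently, when all knots have been revealed,

$$V\le\frac{n+1}y\int_S(\hat f-f)^2. \tag{A.3}$$

Suppose that the next knot divides a piece of size $k$ into pieces of sizes $i$ and $k-i$. The first of these has mass $\Delta B$, where $B$ is conditionally $\mathrm{Beta}(i,k-i)$. Thus $EB=i/k$ and $E\log B=\Psi(i)-\Psi(k)$, where $\Psi$ is the digamma function. Put $a(i)=i(\log i-\Psi(i))$. The value $v'$ of the first piece has conditional mean

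$$Ev'=\frac ik\,v+a(i)-\frac ik\,a(k). \tag{A.4}$$

The standard bounds

$$\frac1{2i}<\log i-\Psi(i)<\frac1{2i}+\frac1{12i^2}$$

give $1/2<a(i)<7/12$.

If the divided piece is inner, (A.4) shows that $V$ increases in conditional mean by $a(i)+a(k-i)-a(k)\ge5/12$.

If the divided piece has just one knot as an end, a new inner piece is created, of size $i$ say. When $i\le k/2$, (A.4) shows that $V$ increases in conditional mean by at least $1/2-7/24=5/24$. When $i>k/2$, $V$ does not decrease, and the size of the end piece is more than halved. This can happen at most $\log_2(n+1)$ times at each end of $S$.

The only other case is that of the first knot in $S$. Which case occurs is known before the knot is revealed. Summing over the at most $n$ steps gives

$$EV\ge\tfrac5{24}\big(EN_S-1-2\log_2(n+1)\big),$$

and (A.3) completes the proof. ∎

PROOF OF THEOREM 2.2. Let $R=R_1(\hat f)<\infty$ and $\sigma=1/(nR)$. By (A.2), $\sigma\le Cn^{-1/(2s+1)}$. Also by (A.2), it is enough to consider large $n$. We may thus assume that $\sigma\le1$ and that $\sigma^{\rho^i}\log n\le1$ for $0\le i<j$. Put

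$$\gamma_0=0,\qquad\gamma_{i+1}=1+\rho\gamma_i=\gamma_i+\rho^i,\qquad\eta_i=\kappa_i\sigma^{\gamma_i},\qquad w_i=L\eta_i^{1/(s+1)} .$$

Here $\kappa_0=1$, and the constants $\kappa_{i+1}\le\kappa_i/3$ will be chosen in turn. We shall select intervals $(0,1)=J_0\supset J_1\supset\cdots\supset J_j$ with $|J_i|=\eta_i$.

Given $J_0,\dots,J_i$, define a density $f_i$ as follows. For each $r<i$, place lumps of width $w_r$ with left ends at $-(j-r)L$ and $(j-r+1)L$. Their masses are the lengths of the left and right parts of $J_r\setminus J_{r+1}$, respectively. Place the remaining mass $\eta_i$ in a lump on $[0,w_i]$.

By the choice of $L$, $f_i\in\mathscr F(1)$. The quantile functions of $f_i$ and $f_{i+1}$ agree outside $J_i$.

Let $H_i$ be the event that, under $f_i$, no knot of the first $i$ stages hits $J_i$. We arrange by induction that

$$P(H_i)\ge1-\frac i{2j}. \tag{A.5}$$

This is trivial for $i=0$. Assume it for some $i<j$.

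On $S=[w_i/3,2w_i/3]$ the density $f_i$ equals $\eta_i/w_i$, and $S$ corresponds to the middle third of $J_i$. We have $w_i^2/\eta_i=L^2\eta_i^{1-\rho}$ and $(1-\rho)\gamma_i=1-\rho^i$. Lemma A.1 therefore gives

$$E_{f_i}N_S\le C\big(\log n+\sigma^{-1}\eta_i^{1-\rho}\big)\le C\big(1+\kappa_i^{1-\rho}\big)\sigma^{-\rho^i}.$$

The middle third of $J_i$ contains at least $\eta_i/(6\eta_{i+1})$ disjoint intervals of length $\eta_{i+1}$. Under $f_i$, one of them is hit with probability at most

$$6\,\frac{\eta_{i+1}}{\eta_i}\,E_{f_i}N_S\le6C\big(1+\kappa_i^{1-\rho}\big)\frac{\kappa_{i+1}}{\kappa_i}.$$

Call this interval $J_{i+1}$. Choose $\kappa_{i+1}$ so that the bound is at most $1/(2j)$; the choice does not depend on $n$ or $\hat f$.

On $H_i$, by (*), the first $i+1$ stages select the same ranks under $f_{i+1}$ as under $f_i$. Hence $H_{i+1}$ occurs whenever $H_i$ occurs and $J_{i+1}$ is not hit under $f_i$. This proves (A.5).

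Finally, obtain $g$ from $f_j$ by moving its central lump to $[L,L+w_j]$. The two quantile functions agree outside $J_j$, so the estimates coincide on $H_j$. At $x=w_j/2$ the densities differ by $\eta_j/w_j$. By (A.1) and (A.5),

$$R\ge c\,\eta_j^\rho\ge c\,(nR)^{-\rho\gamma_j},\qquad\text{where }\rho\gamma_j=\rho+\cdots+\rho^j .$$

Solving for $R$ and combining the result with (A.2) proves the theorem. ∎

PROOF OF THEOREM 2.3. Let $R^*$ be the supremum in the theorem, and suppose it is finite. By (A.2), $nR^*\ge cn^{1/(2s+1)}$.

Let $f$ be the lump of mass one on $[0,L]$, and let $S=[L/3,2L/3]$. Lemma A.1 gives $E_fN_S\le CnR^*$. For a small constant $\kappa$, the interval $S$ therefore contains an interval of length $\eta=\kappa/(nR^*)\le1$ that is free of knots with probability at least $1/2$. Let $x$ be its center, and put

$$g(y)=f(y)+L^{-1}\chi\big((y-x)/\eta\big).$$

Then $g$ is a density, and both $f$ and $g$ belong to $\mathscr F(C\eta^{-s})$. Their distribution functions agree outside the chosen interval, so (*) applies. Since $g(x)-f(x)=1/L$, (A.1) gives

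$$\frac1{8L^2}\le R^*\,(C\eta^{-s})^{2/(s+1)}\le CR^*(nR^*)^\rho .$$

Hence $R^*\ge cn^{-\rho/(1+\rho)}=cn^{-2s/(3s+1)}$. The last assertion of the theorem follows from the scaling relation in Section 2. ∎
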